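\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\matA}{\mathbf{A}}
\newcommand{\matG}{\mathbf{G}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\numberwithin{equation}{section}

\begin{document}

\title{Short Proofs for Approximate Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charles, Papailiopoulos and Ellenberg showed that logarithmically many tasks per compute node suffice to approximate a sum of gradients when a constant fraction of the nodes straggle at random. We give short, self-contained proofs of their main theorem, on fractional repetition codes, and of its companion on Bernoulli gradient codes. The first proof is one paragraph long. The second replaces the spectral theory of sparse random graphs by a one-line induction and Markov's inequality. Both prove more than the original statements.
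\end{abstract}

\section{Introduction}

A synchronous distributed computation must wait for its slowest nodes, the \emph{stragglers}. Tandon et al.~\cite{TLDK} introduced \emph{gradient coding}, in which redundant task assignments allow a sum of gradients to be recovered without them. Raviv et al.~\cite{RTTD} relaxed the goal to approximate recovery and built codes from expander graphs.

In \cite{CPE}, Charles, Papailiopoulos and Ellenberg analyze two simpler constructions under random stragglers. Their main theorem \cite[Theorem 1, formally Theorem 8]{CPE} says that the Fractional Repetition Code (FRC) of \cite{TLDK} has small or zero error with high probability. The proof takes a union bound and then estimates a ratio of binomial coefficients. Their second theorem \cite[Theorem 2, formally Theorem 24]{CPE} concerns a regularized version (rBGC) of the Bernoulli Gradient Code (BGC). Its proof rests on the spectral concentration theorem of Le, Levina and Vershynin~\cite{LLV}. The analysis of the plain BGC rests on that of Lei and Rinaldo~\cite{LR}.

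The binomial estimate for FRCs reappears in \cite{CP,WCP}. Wang, Liu and Shroff~\cite{WLS} obtain a sharper condition for zero error, using an approximate inclusion--exclusion principle. Glasgow and Wootters~\cite{GW} compare the expected errors of these and other codes under independent stragglers. In \cite{CP}, BGCs with a different decoder are also analyzed through a vector Bernstein inequality, which introduces a logarithmic factor.

\paragraph{Our Contributions}
We reprove both theorems of \cite{CPE} at full strength. The proofs use no result of that paper and no concentration theorem.

For the main theorem we keep the union bound of \cite{CPE} and remove the calculation that follows it. Instead of counting the possible sets of non-stragglers, we inspect one at a time the nodes that would have to fail. The original proof is already elementary, so the saving is in length rather than in prerequisites. No binomial coefficients remain, and the resulting bound is strong enough to give the condition of \cite{WLS} as well.

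For Bernoulli codes the saving is larger. The one-step decoder applies the non-straggler matrix to a single vector, so there is no need to control its spectral norm. We add the columns one by one and track only the component of each column along the current error. This gives explicit constants and improves the dependence on the confidence parameter for rBGCs from cubic to linear. It also closes a gap in the original argument at constant sparsity (Remark~\ref{rem:gap}), and it covers the sampling schemes left as a conjecture in \cite{CPE} (Remark~\ref{rem:conj}).

\section{Setup}

\subsection{Notation}
Bold letters are vectors and matrices, $\va_j$ is column $j$ of $\matA$, and $\ones_m\in\RR^m$ has every entry equal to one. We write $\|\cdot\|_2$ for the Euclidean norm and the operator norm it induces. The \emph{weight} of a binary vector is its number of ones. Logarithms are natural.

\subsection{Problem Statement}
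We use the model of \cite{CPE}. There are $k\geq 2$ tasks and $k$ compute nodes, and a master wants the sum of the values of all the tasks. A code is a matrix $\matG\in\{0,1\}^{k\times k}$, and node $j$ returns the sum of the tasks marked in column $j$. Only $r=(1-\delta)k\geq 1$ nodes respond. They form a uniformly random $r$-subset of the nodes, independent of $\matG$. Their columns make up the $k\times r$ \emph{non-straggler matrix} $\matA$. A parameter $s\in[1,k]$ sets the intended number of tasks per node.

\medskip
\noindent{\bf Decoding:} The master seeks a combination of the columns of $\matA$ that is close to $\ones_k$. It may optimize the coefficients or simply make them all equal.

\begin{definition}
The optimal and one-step decoding errors are
$$\err(\matA)=\min_{\vx}\|\matA\vx-\ones_k\|_2^2,\qquad
\err_1(\matA)=\Big\|\frac{k}{rs}\matA\ones_r-\ones_k\Big\|_2^2.$$
\end{definition}

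Thus $\err(\matA)\leq\err_1(\matA)$. Dividing by $k$ gives the \emph{multiplicative error}. In informal terms, the two theorems read as follows.

\begin{theorem}[Main theorem of \cite{CPE}]\label{thm:main}
Fix $\delta<1$. Some code with $O(\log k)$ tasks per node has multiplicative error $O(\log(k)/k)$ with probability at least $1-1/k$.
\end{theorem}

\begin{theorem}[\cite{CPE}]\label{thm:second}
A regularized Bernoulli code with $O(\log k)$ tasks per node has multiplicative error $O\big(1/((1-\delta)\log k)\big)$ with probability at least $1-1/k$.
\end{theorem}

Theorems~\ref{thm:frc} and~\ref{thm:rbgc} below contain the formal versions. The next two sections are independent of each other.

\section{Fractional Repetition Codes}

As in \cite{CPE}, let $s$ be an integer dividing $k$. The FRC is the block diagonal matrix with $k/s$ all-ones blocks of size $s\times s$. The nodes therefore form $k/s$ groups, and the $s$ nodes of a group all compute the same $s$ tasks. Write $\matA_{\rm frac}$ for the non-straggler matrix, and call a group \emph{lost} if all of its nodes straggle. The second assertion below is \cite[Theorem 8]{CPE}.

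\begin{theorem}\label{thm:frc}
For every integer $\alpha\geq 0$,
\begin{equation}\label{eq:frc}
\PP\big(\err(\matA_{\rm frac})>\alpha s\big)\leq\Big(\frac{k\delta^s}{s}\Big)^{\alpha+1}.
\end{equation}
In particular, this probability is at most $1/k$ whenever $s\geq\big(1+\frac{1}{1+\alpha}\big)\frac{\log k}{1-\delta}$.
\end{theorem}

\begin{proof}
Adding one received column from each group that is not lost gives error $s$ per lost group, so an error above $\alpha s$ requires $t=\alpha+1$ lost groups. Given that $i$ specified nodes straggle, any other node straggles with probability $1-\frac{r}{k-i}\leq\delta$. Hence each of the at most $(k/s)^t$ sets of $t$ groups is entirely lost with probability at most $\delta^{st}$, which proves \eqref{eq:frc}. Under the condition on $s$ we have $\delta^s\leq e^{-(1-\delta)s}\leq k^{-1-1/t}$, so $(k\delta^s)^t\leq 1/k$.
\end{proof}

Taking $\alpha=0$ and $s=\lceil 2\log(k)/(1-\delta)\rceil$ gives Theorem~\ref{thm:main}, with zero error. Divisibility is no obstacle to this. If $s$ does not divide $k$, put the leftover nodes and tasks in the last group. Each node then has fewer than $2s$ tasks, and each of the at most $k/s$ groups is still lost with probability at most $\delta^s$. If this value of $s$ exceeds $k$, give every task to every node.

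\begin{remark}
The estimate $\delta^{st}$ is the standard comparison between sampling without replacement and independent sampling. For independent stragglers it is an equality, which accounts for the expected multiplicative error $\delta^s$ recorded in \cite{GW}. It is also sharper than the estimate in \cite{CPE}. For example, put $L=\log(1/\delta)$ with $0<\delta<1$. If $s\geq\log(kL)/L$, then \eqref{eq:frc} gives
$$\PP\big(\err(\matA_{\rm frac})>0\big)\leq \frac{1}{sL}\leq\frac{1}{\log(kL)}.$$
This is the sparsity in \cite[Theorem 4]{WLS}, now with an explicit failure probability.
\end{remark}

\section{Bernoulli Gradient Codes}

In a BGC the entries of $\matG$ are independent Bernoulli variables of mean $p=s/k$. For $\tau\geq2$, \emph{trimming at level $\tau$} is the following operation. Independently in each column of weight greater than $\tau s$, keep a uniformly random set of $\lceil s\rceil$ of the ones and delete the rest. The rBGC of \cite{CPE} is a BGC trimmed at level $2$.

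The stragglers are independent of the code. So, with or without trimming, the $r$ received columns are independent and identically distributed, and their law is invariant under permutations of the coordinates. An untrimmed weight has mean $s$ and variance at most $s$, and trimming can only move it closer to $s$. The weight $d$ of a column after trimming therefore satisfies
\begin{equation}\label{eq:weight}
d\leq\tau s,\qquad \EE(d-s)^2\leq s.
\end{equation}

\subsection{Bounding the Decoding Error}

The one-step error is, up to scaling, the squared length of a sum of independent vectors. We bound this length by following the radial component of each step. That viewpoint is classical for vector-valued martingales; see Kallenberg and Sztencel~\cite{KS} and Pinelis~\cite{Pin}. Far more general tail bounds in terms of directional variances are known \cite{Bou,Jan}. The case we need has a direct proof, which does not require the vectors to be centered.

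\begin{lemma}\label{lem:walk}
Let $1\leq r\leq k$, and let $\vx_1,\ldots,\vx_r\in\RR^k$ be independent random vectors. Suppose that $\|\vx_j\|_2\leq1$ and $\EE|\vu^T\vx_j|\leq1/\sqrt{k}$ for all $j$ and all unit vectors $\vu$. Then for every real $\alpha\geq1$,
$$\PP\big(\|\vx_1+\cdots+\vx_r\|_2>5\sqrt{\alpha r}\big)\leq(4k)^{-\alpha}.$$
\end{lemma}

\begin{proof}
The sum has length at most $r$, so we may assume $\alpha\leq r$. Let $\vv_j=\vx_1+\cdots+\vx_j$, with $\vv_0=\mathbf{0}$. Let $\vu_j$ be the unit vector in the direction of $\vv_{j-1}$, or a fixed unit vector if $\vv_{j-1}=\mathbf{0}$. Put $Y_j=|\vu_j^T\vx_j|\in[0,1]$ and $W_j=Y_1+\cdots+Y_j$. Then $\|\vv_j\|_2\leq\sqrt{j}+W_j$ by induction, since
$$\|\vv_j\|_2^2\leq\big(\|\vv_{j-1}\|_2+Y_j\big)^2+1\leq\big(\sqrt{j-1}+W_j\big)^2+1\leq\big(\sqrt{j}+W_j\big)^2.$$
It thus suffices to bound $\PP(W_r>4\sqrt{\alpha r})$.

Let $z=1+2\sqrt{\alpha k/r}\geq 3$. By convexity $z^{Y_j}\leq1+(z-1)Y_j$. As $\vu_j$ is determined by the earlier vectors,
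$$\EE\big[z^{Y_j}\mid\vx_1,\ldots,\vx_{j-1}\big]\leq1+2\sqrt{\alpha/r},
\qquad\text{and so}\qquad
\EE z^{W_r}\leq e^{2\sqrt{\alpha r}}\leq z^{2\sqrt{\alpha r}}.$$
Since $\sqrt{r/\alpha}\geq1$, Bernoulli's inequality gives $z^{\sqrt{r/\alpha}}\geq1+2\sqrt{k}$. By Markov's inequality,
\[
\PP\big(W_r>4\sqrt{\alpha r}\big)\leq z^{-2\sqrt{\alpha r}}\leq\big(2\sqrt{k}\big)^{-2\alpha}=(4k)^{-\alpha}.\qedhere
\]
\end{proof}

For the columns of a code, the hypothesis on directions follows from symmetry.

\begin{lemma}\label{lem:code}
Let the columns of $\matA\in\{0,1\}^{k\times r}$ be independent, with a common law that is invariant under permutations of the coordinates. Suppose their weight $d$ satisfies \eqref{eq:weight} for some $\tau\geq1$. Then for every $\alpha\geq1$, with probability at least $1-(4k)^{-\alpha}$,
$$\err_1(\matA)\leq\frac{50\,\tau\alpha k}{(1-\delta)s}.$$
\end{lemma}

\begin{proof}
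Put $\vy_j=\va_j-p\ones_k$. Then $\|\vy_j\|_2^2=d-p(2d-s)$. This is affine in $d$, and it is at most $\tau s$ both at $d=0$ and at $d=\tau s$. Hence $\|\vy_j\|_2^2\leq\tau s$.

By symmetry, $\EE[\vy_j\vy_j^T]$ has a common diagonal entry $b\leq\tau s/k$ and a common off-diagonal entry $c$, and $|c|\leq b$ by Cauchy--Schwarz. Its eigenvalue on the orthogonal complement of $\ones_k$ is $b-c\leq2\tau s/k$. Its eigenvalue on $\ones_k$ is $\EE(\ones_k^T\vy_j)^2/k=\EE(d-s)^2/k\leq s/k$. So for every unit vector $\vu$,
$$\big(\EE|\vu^T\vy_j|\big)^2\leq\EE(\vu^T\vy_j)^2\leq 2\tau s/k,$$
and Lemma~\ref{lem:walk} applies to $\vx_j=\vy_j/\sqrt{2\tau s}$. With the stated probability,
\[
\err_1(\matA)=\frac{k^2}{r^2s^2}\|\vy_1+\cdots+\vy_r\|_2^2
\leq\frac{k^2}{r^2s^2}\cdot2\tau s\cdot25\alpha r=\frac{50\,\tau\alpha k}{(1-\delta)s}.\qedhere
\]
\end{proof}

\subsection{One-step Error of Bernoulli Gradient Codes}

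When $s\geq\log k$, trimming at a high level rarely changes anything. This yields \cite[Theorem 21]{CPE}, whose unspecified constant $C_2(\alpha)$ may be taken to be $20\alpha$.

\begin{theorem}\label{thm:bgc}
Let $\matA$ be the non-straggler matrix of a BGC with $s\geq\log k$. For every $\alpha\geq1$, with probability at least $1-(k+r)^{-\alpha}$,
$$\err_1(\matA)\leq\frac{400\,\alpha^2k}{(1-\delta)s}.$$
\end{theorem}

\begin{proof}
The weight $d$ of an untrimmed column satisfies $\EE2^d=(1+p)^k\leq e^s$. Since $8\log2>5$,
$$\PP(d>8\alpha s)\leq e^s2^{-8\alpha s}\leq e^{-4\alpha s}\leq k^{-4\alpha}.$$
So trimming at level $\tau=8\alpha$ changes $\matA$ with probability at most $k^{1-4\alpha}\leq k^{-3\alpha}\leq(4k)^{-\alpha}$. Apply Lemma~\ref{lem:code} to the trimmed matrix. The total failure probability is at most $2(4k)^{-\alpha}\leq(k+r)^{-\alpha}$.
\end{proof}

\begin{remark}\label{rem:conj}
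In \cite[Remark 1]{CPE} the same conclusion is conjectured when the support of each column consists of $s$ indices drawn with or without replacement. Without replacement $d=s$, and Lemma~\ref{lem:code} applies with $\tau=1$. With replacement the mean weight is $s'\geq s-\binom{s}{2}/k\geq s/2$. Two coordinates have covariance $(1-2/k)^s-(1-1/k)^{2s}\leq0$, so $\EE(d-s')^2\leq s'$. The lemma then applies with $\tau=2$ and $s'$ in place of $s$. This gives the conjectured bound, provided the decoder scales by $k/(rs')$.
\end{remark}

\subsection{Regularized Bernoulli Gradient Codes}

Regularization removes the need for $s\geq\log k$. The following statement contains \cite[Theorem 24]{CPE}, which has an unspecified multiple of $\alpha^3$ in place of $100\alpha$.

\begin{theorem}\label{thm:rbgc}
Let $\matA'$ be the non-straggler matrix of an rBGC. For all $s\in[1,k]$ and $\alpha\geq1$, with probability at least $1-(4k)^{-\alpha}\geq1-(k+r)^{-\alpha}$,
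$$\err_1(\matA')\leq\frac{100\,\alpha k}{(1-\delta)s}.$$
\end{theorem}

\begin{proof}
By \eqref{eq:weight}, Lemma~\ref{lem:code} applies with $\tau=2$.
\end{proof}

No node has more than $2s$ tasks, so taking $\alpha=1$ and $s=\lceil\log k\rceil$ gives Theorem~\ref{thm:second}.

\begin{remark}\label{rem:gap}
The argument in \cite{CPE} passes through the claim that $\|\matA'-\EE\matA\|_2=O(\sqrt{s})$ with high probability for all $s\geq1$, where $\matA$ is the untrimmed matrix \cite[Theorem 23]{CPE}. The bound of \cite{LLV} needs the degrees on both sides of the bipartite graph to be controlled, whereas an rBGC trims only columns. In fact the claim fails for $s=1$ and $r=k$. With probability tending to one, at least $k/3$ columns of $\matA$ have weight one. They are not trimmed, and their ones fall in independent uniform rows. By the classical estimate for balls in bins \cite{RS}, the largest row weight $m$ of $\matA'$ tends to infinity in probability, while $\|\matA'-\EE\matA\|_2\geq\sqrt{m}-1$. Theorem~\ref{thm:rbgc} shows that the decoding bound stated in \cite{CPE} is nevertheless correct.
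\end{remark}

\section{Conclusion and Open Problems}

Both guarantees of \cite{CPE} follow from revealing the randomness one node at a time. For an FRC, each further node that must straggle costs a factor of $\delta$. For a Bernoulli code, each new centered column is nearly orthogonal, on average, to the error accumulated so far.

\bigskip
{\bf Optimal decoding:} Our argument for Bernoulli codes fixes the decoding coefficients in advance, so it bounds $\err$ only through $\err_1$. Optimal decoding of suitable graph-based codes gives an error that decays exponentially in the replication factor \cite{GW}. We do not know whether an equally short sequential argument gives such decay for rBGCs.

\end{document}
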